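# Sample thresholds for ℓ1 subspace identification with Bernoulli–Gaussian coefficients: bases and slightly overcomplete dictionaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jaillet, Gribonval, Plumbley and Zayyani characterized the local minima of $\|Y^Tw\|_1$ on the sphere. They conjectured that order $d\log d$ samples make the normals to the hyperplanes of a basis local minima, and anticipated an overcomplete extension. We treat both questions for noiseless Bernoulli–Gaussian data with fixed activation probability $p$, and for $d+r$ atoms in general position with $r$ fixed. At these normals we reduce their condition to two scalar inequalities, which are necessary and sufficient with high probability, up to arbitrarily small fixed margins.

Three regimes follow for the event that all the normals are local minima, as $d\to\infty$. For bases satisfying an essentially necessary coherence condition, there is a sharp threshold, linear in $d$, whose constant we determine. With $d+1$ atoms, order $d\log d$ samples are always necessary, and the regular simplex has the sharp threshold $\pi(1-p)^{-4}d\log d$. For each fixed $r\ge2$, the event has exponentially small probability for every dictionary and every sample size.

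***Index Terms*—** Dictionary learning, local identifiability, phase transition, overcomplete dictionaries

## 1. INTRODUCTION

Sparse data accumulate on the hyperplanes spanned by the atoms of their dictionary. Jaillet, Gribonval, Plumbley and Zayyani [1] proposed to locate these hyperplanes by minimizing an ℓ1 criterion on the sphere. Their main theorem characterizes a local minimum by a family of inequalities involving all the data. It leaves open for which dictionaries and sample sizes the inequalities hold at the desired normals.

For a related criterion, defined on whole bases, Gribonval and Schnass [2] proved local identifiability of incoherent bases from $O(d\log d)$ samples. Wu and Yu [3] obtained an almost necessary coherence condition with the same sample order. Their work is extended in [4], and overcomplete dictionaries are considered in [5]. For the criterion of [1] and orthonormal bases, Bai, Jiang and Sun [6] proved recovery by subgradient descent from $O(p^{-2}d^4\log^3d)$ samples.

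We determine when the inequalities of [1] hold under the random model of that paper, allowing coherent and slightly overcomplete dictionaries. Sections 1.1 and 1.2 give the model and the questions. Section 2 proves the scalar characterization. Section 3 applies it to bases, and Section 4 treats overcomplete dictionaries.

### 1.1. Problem setting

The data are the columns $y_n$ of $Y=\Phi X\in\mathbb R^{d\times N}$. The dictionary $\Phi$ has $K=d+r$ unit columns $\phi_k$ in *general position*: any $d$ of them are independent. The coefficients are
$$x_{kn}=p^{-1/2}\xi_{kn}g_{kn},$$
with independent Bernoulli($p$) variables $\xi_{kn}$ and standard Gaussians $g_{kn}$. The factor $p^{-1/2}$ only normalizes the variance. **Throughout, $p\in(0,1)$ and $r\ge0$ are fixed.**

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\kappa=\sqrt{2/\pi}$. Constants in $O(\cdot)$ depend only on $p$, $r$ and a tolerance $\epsilon\in(0,1)$.

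An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ae^{-N/A}$. The constant $A$ may also depend on auxiliary parameters $\theta,\rho$, which are eventually chosen in terms of $p,r,\epsilon$. It never depends on $d$, $N$ or $\Phi$. We use standard concentration inequalities [7] freely. In particular, $\|X\|=O(\sqrt N)$ w.o.p. when $N\ge d-1$.

### 1.2. Criterion and questions

The criterion is $C(w)=\|Y^Tw\|_1$, with $|w|=1$. An *ideal normal vector* is a unit vector orthogonal to $d-1$ atoms. By a local minimum we always mean a strict one. Let $P(\Phi,N)$ be the probability that all ideal normal vectors are local minima. We ask:

(a) Which quantities decide whether a given ideal normal vector is a local minimum?

(b) For a basis, at which $N$ does $P(\Phi,N)$ pass from 0 to 1?

(c) What changes when atoms are added?

## 2. ANALYSIS OF LOCAL MINIMA

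### 2.1. Reduction to the coefficients

Fix an ideal normal vector $w$. Let $I$ index the $d-1$ atoms orthogonal to it, and $J$ the other $r+1$. These subscripts select columns of $\Phi$ and rows of $X$. Put
$$s_n=\operatorname{sign}(y_n^Tw),\qquad M=\Phi_I^\dagger\Phi_J,\qquad \hat m=\frac{X_Js}{N},\qquad \hat c=M\hat m .$$
These quantities are independent of $X_I$. Almost surely, $s_n=0$ exactly when column $n$ of $X_J$ vanishes, which has probability
$$q=(1-p)^{r+1}.$$
Let $Q=\{u\in[-1,1]^N: u_n=s_n\text{ whenever }s_n\ne0\}$. The next lemma restates Theorem 1 of [1] in these coordinates.

**Lemma 1.** *Almost surely, $w$ is a local minimum if and only if*
$$f(\beta):=\max_{u\in Q}\frac{\beta^TX_Iu}{N}+\hat c^T\beta>0\quad\text{for all }\beta\ne0. \tag{1}$$
*In that case $N\ge d-1$, $|\hat c|\le\|X\|/\sqrt N$, and $Yu\in\mathbb Rw$ for some $u\in Q$.*

*Proof.* For small $v\perp w$,
$$C\Big(\frac{w+v}{|w+v|}\Big)=\frac{C(w)+\max_{u\in Q}v^TYu}{\sqrt{1+|v|^2}}.$$
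Thus $w$ is a strict local minimum exactly when the maximum is positive for every nonzero $v\perp w$. The map $v\mapsto\beta=\Phi_I^Tv$ is a bijection from $w^\perp$ to $\mathbb R^{d-1}$, and $\Phi_J^Tv=M^T\beta$. Since $X_Ju=X_Js$ on $Q$, the maximum equals $Nf(\beta)$.

If $N<d-1$, some $\beta\ne0$ has $X_I^T\beta=0$, so $f(\beta)+f(-\beta)=0$ and (1) fails. Taking $\beta=-\hat c$ gives the bound on $|\hat c|$. The vector $u$ is supplied by the minimax theorem. ∎

### 2.2. Two scalar quantities

Let $x$ be distributed as a column of $X_I$, and let $g$ be an independent standard Gaussian scalar. For $c\in\mathbb R^{d-1}$ define
$$\tau(c)=\max_{\beta\ne0}\frac{c^T\beta}{q\,\mathbb E|x^T\beta|}.$$
Up to scaling, this is the dual norm used by Wu and Yu [3]. Since $\kappa\sqrt p\,|\beta|\le\mathbb E|x^T\beta|\le|\beta|$, we have $|c|\le\tau(c)=O(|c|)$.

The letter $U$ will denote a random variable with values in $[-1,1]$. The vectors $q\mathbb E[Ux]$ form a compact convex set with support function $q\mathbb E|x^T\beta|$, so this set is $\{\tau\le1\}$. Put $D(U)=1-q+q\mathbb EU^2$. For $\tau(c)\le1$ define
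$$\delta(c)=\sup\Big\{\frac{(q\mathbb E[Ug])^2}{D(U)}:\ U=U(x,g),\ q\mathbb E[Ux]=-c\Big\}\in[0,1]. \tag{2}$$

For a set $H$ of coordinates, write $c=(c_H,c')$ and $x=(x_H,x')$, and define
$$\delta_H(c)=\sup\Big\{\frac{(q\mathbb E[Ug])^2-|c'|^2}{D(U)}:\ U=U(x_H,g),\ q\mathbb E[Ux_H]=-c_H\Big\}.$$
If $U$ depends on additional randomness, we may replace it by its conditional expectation. This preserves the linear moments above and does not increase $D(U)$.

**Lemma 2.** *On $\{\tau\le1-\epsilon\}$, the function $\delta$ is $O(1)$-Lipschitz and at least $(\kappa q\epsilon)^2$. On the same set, $\|c'\|_\infty\le\rho$ implies $|\delta_H(c)-\delta(c)|=O(\rho)$.*

*Proof.* Choose $U_0(x)$ with $|U_0|\le1-\epsilon$ and $q\mathbb E[U_0x]=-c$. Testing $U_0+\epsilon\operatorname{sign}g$ in (2) gives the lower bound.

Next, for any $U$ with $q\mathbb E[Ux]=-\tilde c$, we claim
$$\frac{(q\mathbb E[Ug])^2}{D(U)}\le\delta(c)+O(|c-\tilde c|). \tag{3}$$
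Let $t=\tau(c-\tilde c)/\epsilon$. Only $0<t<1$ needs proof. The vector $c_1=c+\frac{1-t}{t}(c-\tilde c)$ has $\tau(c_1)\le1$, so $q\mathbb E[U_1x]=-c_1$ for some $U_1$. Then $(1-t)U+tU_1$ is admissible for $c$ and differs from $U$ by at most $2t$. As $D\ge1-q$, this proves (3) and the Lipschitz property.

Write $c'^Tx'=\sigma\tilde g$, where $\sigma^2=p^{-1}\sum_{i\notin H}\xi_ic_i^2$ and $\tilde g$ is a standard Gaussian independent of $\xi$. When $\sigma=0$, use a fresh Gaussian. For $c'\ne0$,
$$\mathbb E(c'^Tx'-|c'|\tilde g)^2=\mathbb E(\sigma-|c'|)^2\le\frac{\operatorname{Var}(\sigma^2)}{|c'|^2}\le\frac{\rho^2}{p}, \tag{4}$$
and for $c'=0$ the left side vanishes. Whenever $a>0$ and $b=(a^2+|c'|^2)^{1/2}$, the variable
$$g'=(ag-|c'|\tilde g)/b$$
is a standard Gaussian independent of $x_H$.

Take $U$ admissible in (2) with $a=q\mathbb E[Ug]>0$. By (4), $b\,q\mathbb E[Ug']=b^2+O(\rho)$. The inequality $t^2\ge2bt-b^2$ gives $(q\mathbb E[Ug'])^2\ge b^2-O(\rho)$. Conditioning $U$ on $(x_H,g')$ yields $\delta_H\ge\delta-O(\rho)$.

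Conversely, take a function $U$ admissible for $\delta_H$ with positive numerator. By symmetry we may assume $b:=q\mathbb E[Ug]>|c'|$. Put $a=(b^2-|c'|^2)^{1/2}$ and $\tilde U=U(x_H,g')$. Gaussian regression on $g'$ gives
$$q\mathbb E[\tilde Ug]=a,\qquad q\mathbb E[\tilde U\tilde g]=-|c'|.$$
Conditioning first on $\xi$ shows that $\mathbb E[x'\mid\tilde g]=\tilde g\,\mathbb E[x'\tilde g]$. Hence, by (4) and Bessel's inequality,
$$q\mathbb E[\tilde Ux']=-\mathbb E\big[x'\,|c'|\tilde g\big]=-c'+O(\rho)$$
in Euclidean norm. Now (3) gives $a^2/D(U)\le\delta(c)+O(\rho)$. ∎

### 2.3. A Gaussian comparison

Let $\mathcal B=\{\beta:|\beta|\le1,\ \|\beta\|_\infty\le\rho\}$ with $0<\rho<1$, and regard $Q$ as fixed. The next lemma combines Gordon's inequality [8, 9] with the smoothing and interpolation method of Chatterjee [10].

**Lemma 3.** *Let $X'$ be a Bernoulli–Gaussian matrix with $N$ columns and at most $N$ rows. Let $\psi(\beta,u)$ be deterministic and $O(1)$-Lipschitz in $(\beta,u/\sqrt N)$. With independent standard Gaussian vectors $\mathbf g,\mathbf h$, put*
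$$V=\min_{\beta\in\mathcal B}\max_{u\in Q}\Big[\frac{\beta^TX'u}{N}+\psi\Big],\qquad \mathcal L(\beta,u)=\frac{|\beta|\,\mathbf g^Tu+|u|\,\mathbf h^T\beta}{N}+\psi .$$
*There is $\eta=O(\rho^{1/3})$ such that, for all $t$,*
$$\mathbb P(V<t-\eta)\le2\,\mathbb P\big(\min_\beta\max_u\mathcal L\le t\big)+Ae^{-N/A}.$$
*If $\psi$ is convex in $\beta$ and concave in $u$, then also*
$$\mathbb P(V>t+\eta)\le2\,\mathbb P\big(\max_u\min_\beta\mathcal L\ge t\big)+Ae^{-N/A}.$$

*Proof.* Let $V_G$ be the value obtained with a standard Gaussian matrix in place of $X'$. For $V_G$, the first inequality holds with $\eta=0$ and no remainder. This is Gordon's inequality in the form of [9, Theorem 3], valid for compact sets and continuous $\psi$. The second follows by exchanging minimum and maximum and changing signs. It therefore suffices to show that $V$ and $V_G$ are w.o.p. within $O(\rho^{1/3})$ of $\mathbb EV_G$.

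Condition on the Bernoulli mask $\xi$, which w.o.p. satisfies $\|\xi-p\mathbf 1\mathbf 1^T\|=O(\sqrt N)$. The process $\beta^TX'u/N$ is then Gaussian. Writing $\circ$ for the entrywise product, its covariance differs from that of the standard process by
$$\frac{|(\beta\circ\tilde\beta)^T(\xi-p\mathbf 1\mathbf 1^T)(u\circ\tilde u)|}{pN^2}=O(\rho/N),$$
because $|\beta\circ\tilde\beta|\le\rho$ and $|u\circ\tilde u|\le\sqrt N$.

Replace $\mathcal B$ and $Q/\sqrt N$ by $\rho$-nets, each of size at most $(3/\rho)^N$. Both expected values change by $O(\rho)$. On the resulting array $(z_{ij})$, replace the min-max by
$$-\lambda^{-1}\log\sum_i\Big(\sum_je^{\lambda z_{ij}}\Big)^{-1}.$$
The error is at most $2N\log(3/\rho)/\lambda$. The absolute values of the second derivatives of this function sum to at most $4\lambda$. By Gaussian interpolation, its expectations under the two processes differ by $O(\lambda\rho/N)$.

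Taking $\lambda=N/\sqrt\rho$ gives $|\mathbb E[V\mid\xi]-\mathbb EV_G|=O(\rho^{1/3})$. Finally, both values are $O(N^{-1/2})$-Lipschitz in the Gaussian entries, so each is w.o.p. within $\rho$ of its mean. ∎

### 2.4. Characterization of local minima

We can now answer question (a).

**Theorem 1.** *Fix $p,r,\epsilon$. For every dictionary of $d+r$ atoms in general position and every ideal normal vector $w$, the following implications hold with probability at least $1-Ae^{-N/A}$, where $A=A(p,r,\epsilon)$.*

1. *If $\tau(\hat c)\le1-\epsilon$ and $(d-1)/N\le\delta(\hat c)-\epsilon$, then $w$ is a local minimum.*
2. *If $\tau(\hat c)\le1-\epsilon$ and $(d-1)/N\ge\delta(\hat c)+\epsilon$, then it is not.*
3. *If $\tau(\hat c)\ge1+\epsilon$, then it is not.*

*Proof.* Put $\gamma=(d-1)/N$. By Lemma 1 and $\delta\le1$, we may assume $\gamma\le1$. We choose $\theta$ small in terms of $p,r,\epsilon$, and then $\rho$ small in terms of $\theta$.

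Condition on $X_J$ and write $c=\hat c$. We may assume that the fraction of zeros in $s$ is $q+O(\rho)$, since this holds w.o.p.

*Part 3.* Choose a unit $\beta$ with $c^T\beta\le-(1+\epsilon)q\mathbb E|x^T\beta|$. The quantity $f(\beta)-c^T\beta$ is an average of independent subgaussian variables, and its mean is $(q+O(\rho))\mathbb E|x^T\beta|$. As $\mathbb E|x^T\beta|\ge\kappa\sqrt p$, we get $f(\beta)<0$ w.o.p.

*Preparation for parts 1 and 2.* Here $|c|\le1$. Consider a set $H\subset I$ of size at most $2\rho^{-2}$ that contains $\{i:|c_i|>\rho\}$. We apply Lemma 3 to the rows $X'$ indexed by $I\setminus H$, conditionally on $X_H$, on the event $\|X_H\|=O(\sqrt N)$.

Put $\zeta(u)=|u|\mathbf h/N+c'$. Concentration of $|\mathbf h|^2$, $\mathbf h^Tc'$ and the entries of $\mathbf h$ gives, w.o.p. and for all $u\in Q$ at once,
$$|\zeta(u)|^2=\gamma\frac{|u|^2}{N}+|c'|^2+O(\rho),\qquad\|\zeta(u)\|_\infty\le2\rho. \tag{5}$$

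*Part 1.* Fix such an $H$ and a vector $z\in\mathbb R^H$ with $|z|\le1$. Let $\tilde c=(c_H-\theta z/|z|,\,c')$, or $\tilde c=c$ if $z=0$. Lemma 2, used with $\epsilon/2$, gives $\delta_H(\tilde c)\ge\gamma+\epsilon/2$. Hence some $U(x_H,g)$, with $a=q\mathbb E[Ug]\ge0$, satisfies
$$z^T(q\mathbb E[Ux_H]+c_H)=\theta|z|,\qquad a^2\ge|c'|^2+(\gamma+\epsilon/3)D(U).$$

Take $\psi=z^T(X_Hu/N+c_H)+c'^T\beta-\theta|\beta|$. Then
$$\mathcal L(\beta,u)\ge z^T(X_Hu/N+c_H)+|\beta|\big(\mathbf g^Tu/N-|\zeta(u)|-\theta\big).$$
Choose $u_n=U(x_{H,n},\mathbf g_n)$ when $s_n=0$, and $u_n=s_n$ otherwise. W.o.p., the quantities $X_Hu/N$, $\mathbf g^Tu/N$ and $|u|^2/N$ are within $O(\rho)$ of $q\mathbb E[Ux_H]$, $a$ and $D(U)$.

By (5), $a^2-|\zeta(u)|^2\ge\epsilon(1-q)/4$, so $a-|\zeta(u)|\ge\epsilon(1-q)/8$. For small $\theta$ the coefficient of $|\beta|$ is therefore positive, and $\min_\beta\max_u\mathcal L\ge\theta|z|-O(\rho)$. Lemma 3 gives, w.o.p.,
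$$f(z,\beta)\ge\theta(|z|+|\beta|)-O(\rho^{1/3})\quad\text{for all }\beta\in\mathcal B. \tag{6}$$

Take a union bound over the polynomially many sets $H$, and over a $\rho$-net of vectors $z$ for each. Since $f$ is w.o.p. $O(1)$-Lipschitz, (6) holds for all $H$ and $z$ simultaneously. Every unit vector has the form $(z,\beta)$ for some $H$: include the coordinates at which either that vector or $c$ exceeds $\rho$ in modulus. Thus $f\ge\theta/2$ on the unit sphere, and Lemma 1 applies.

*Part 2.* Let $H=\{i:|c_i|>\rho\}$ and $\psi=c'^T\beta-|X_Hu/N+c_H|$. By the minimax theorem,
$$V=\min\{f(z,\beta):|z|\le1,\ \beta\in\mathcal B\}.$$
By Lemmas 1 and 3, it suffices to prove that $\max_u\min_\beta\mathcal L<-\theta$ w.o.p.

In addition to (5), two events hold w.o.p. First, $|N^{-1}\sum_ns_n(x_{H,n},\mathbf g_n)|\le\rho$. Second, the empirical law of $(x_{H,n},\mathbf g_n)$ over $\{n:s_n=0\}$ is within Wasserstein-1 distance $\rho$ of the law of $(x_H,g)$. Indeed, for a subgaussian law in fixed dimension, this distance exceeds a fixed tolerance with probability exponentially small in the sample size [11, Theorem 2].

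On these events, suppose that some $u\in Q$ has $\min_\beta\mathcal L(\beta,u)\ge-\theta$. Testing $\beta=0$ gives
$$|X_Hu/N+c_H|\le\theta.$$
By (5) we may also test $\beta=-\zeta(u)/2$. This gives $|\zeta(u)|\,\mathbf g^Tu/N\ge|\zeta(u)|^2-2\theta$, and therefore
$$(\mathbf g^Tu/N)^2\ge|\zeta(u)|^2-4\theta.$$

Transport the values $u_n$, for $s_n=0$, along an optimal Wasserstein coupling, and take the conditional expectation given $(x_H,g)$. We obtain $U(x_H,g)$ with
$$|q\mathbb E[Ux_H]+c_H|=O(\theta),\qquad(q\mathbb E[Ug])^2\ge\gamma D(U)+|c'|^2-O(\theta).$$
So $\delta_H(\tilde c)\ge\gamma-O(\theta)$ for some $\tilde c=(\tilde c_H,c')$ within $O(\theta)$ of $c$. Lemma 2 yields $\delta(c)\ge\gamma-O(\theta)$. For small $\theta$ this contradicts $\gamma\ge\delta(c)+\epsilon$. ∎

When $\hat c=0$, condition (1) is the usual condition for ℓ1 decoding, and
$$\delta(0)=1-\inf_{t\ge0}\big[(1-q)(1+t^2)+q\,\mathbb E(|g|-t)_+^2\big]$$
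is the classical Donoho–Tanner constant [12, 13], whose universality is studied in [14]. We claim no novelty for that case.

For general $\hat c$, the matrix $X_I$ cannot be replaced by a Gaussian one, because the answer would then depend on $\hat c$ only through its length. Failures of Gaussian universality in other convex problems are discussed in [15, 16]. Separating large from small coordinates is a familiar device in this subject (see, e.g., [14]).

## 3. OPTIMALITY OF IDEAL NORMAL VECTORS FOR BASES

Let $r=0$, so that $q=1-p$. Write $\Phi_{\bar k}$ for $\Phi$ without its column $k$, and put
$$c_k=\kappa\sqrt p\;\Phi_{\bar k}^\dagger\phi_k,\qquad\tau_*=\max_k\tau(c_k).$$
When $\tau_*\le1$, put $\delta_*=\min_k\delta(c_k)$. These numbers are deterministic.

**Theorem 2.** *Fix $p,\epsilon$. There is $A=A(p,\epsilon)$ such that the following holds for every basis.*

1. *If $\tau_*\le1-\epsilon$, then $\delta_*\ge\frac2\pi(1-p)^2\epsilon^2$, and*
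$$P(\Phi,N)\ge1-Ae^{-d/A}\quad\text{for }N\ge(1+\epsilon)\,d/\delta_*,$$
$$P(\Phi,N)\le Ae^{-d/A}\quad\text{for }N\le(1-\epsilon)\,d/\delta_*.$$
2. *If $\tau_*\ge1+\epsilon$, then $P(\Phi,N)\le Ae^{-d/A}$ for every $N$.*

*Proof.* By Lemma 1 we may assume $N\ge d-1$. By increasing $A$ we may assume that $d$ is large. For $J=\{k\}$,
$$\hat c=\lambda_kc_k,\qquad\lambda_k=\frac{1}{N\kappa\sqrt p}\sum_n|x_{kn}|.$$
W.o.p., all the $\lambda_k$ are within any prescribed fixed distance of 1. Lemma 2 gives the bound on $\delta_*$ and, in part 1, controls $\delta(\hat c)-\delta(c_k)$. Apply Theorem 1 with a smaller tolerance and take a union bound over $k$. ∎

This answers question (b). For fixed $p$ and $\tau_*$ bounded away from 1, it also decides Conjecture 1 of [1]. The conjecture holds without its logarithm if $\tau_*<1$, and fails if $\tau_*>1$.

**Example.** Let $\phi_1^T\phi_2=\mu$, with all other pairs of atoms orthogonal. Then $c_1=\kappa\sqrt p\,\mu e_2$ and $\tau_*=|\mu|/(1-p)$. The same boundary $|\mu|=1-p$ occurs in [3] for the whole-basis criterion.

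For $|\mu|<1-p$, take $U=-\frac{\mu}{1-p}\operatorname{sign}x_2$ when $x_2\ne0$, and $U=\operatorname{sign}g$ otherwise. This gives $\delta_*\ge\frac2\pi(1-p)^4$. The critical ratio $N/d$ therefore stays bounded as $|\mu|$ increases to $1-p$, although no sample size suffices beyond that value.

## 4. OVERCOMPLETE DICTIONARIES

We turn to question (c). A linear relation among the atoms makes $M$ large for many hyperplanes, so the fluctuations of $\hat c$ can no longer be neglected.

### 4.1. One additional atom

**Theorem 3.** *Fix $p$, let $K=d+1$, and let $d\to\infty$.*

1. *There is $\alpha_p>0$ such that $P(\Phi,N)\to0$, uniformly over dictionaries in general position and over $N\le\alpha_p\,d\log d$.*
2. *Let the atoms be the vertices of a centered regular simplex, and put*
$$\Gamma=\frac{\pi}{(1-p)^4}.$$
*For fixed $\epsilon$, $P(\Phi,N)\to1$ if $N\ge(1+\epsilon)\Gamma d\log d$, and $P(\Phi,N)\to0$ if $N\le(1-\epsilon)\Gamma d\log d$.*

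*Proof.* Again we may assume $N\ge d-1$.

*Part 1.* Let $\nu$ be a unit vector in $\ker\Phi$. At least half of its entries satisfy $\nu_k^2\le2/K$. Form $\lfloor K/4\rfloor$ disjoint pairs $J$ from these indices. For each pair, $M\nu_J=-\nu_I$, so $\|M\|\ge\sqrt K/4$ when $K$ is large.

Let $e$ be a top right singular vector of $M$. On the event $\|X\|=O(\sqrt N)$, Lemma 1 shows that local minimality requires
$$|e^T\hat m|\le B/\sqrt K \tag{7}$$
for a constant $B=B(p)$.

The variable $e^T\hat m$ is the average of the independent variables $s_ne^Tx_{J,n}$. Each has second moment 1, has fourth moment $O(1)$, and vanishes with probability at least $q$. By Cauchy–Schwarz its variance is at least $q$. Changing the sign of $e$ if needed, we may assume its mean is nonnegative.

A centered sum $S$ of $\ell$ such variables satisfies
$$2\,\mathbb ES_+=\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}.$$
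The Paley–Zygmund inequality then gives $\mathbb P(S\ge\alpha\sqrt\ell)\ge\alpha$ for some $\alpha=\alpha(p)\in(0,1)$.

Split the samples into $h=\lceil B'N/K\rceil$ blocks of length at least $N/(2h)$, where $B'$ is a large constant. With probability at least $\alpha^h$, every block satisfies this lower bound. In that case
$$e^T\hat m\ge\alpha\sqrt{h/(2N)}>B/\sqrt K.$$
If $N\le\alpha_pd\log d$ with $\alpha_p$ small, then $\alpha^h\ge\alpha d^{-1/2}$. Disjoint pairs use independent rows. Hence (7) holds for all the pairs with probability at most $(1-\alpha d^{-1/2})^{\lfloor K/4\rfloor}\to0$.

*Part 2.* For $J=\{j,k\}$, the normal is proportional to $\phi_j-\phi_k$. The projection of either atom on the hyperplane is $-\frac12\sum_{i\in I}\phi_i$. Therefore
$$\hat c=-\frac{T_{jk}}{2\sqrt N}\,\mathbf 1,\qquad T_{jk}=\frac1{\sqrt N}\sum_n(x_{jn}+x_{kn})\operatorname{sign}(x_{jn}-x_{kn}).$$
By symmetry and convexity, the maximum defining $\tau(\mathbf 1)$ is attained at $\beta=\mathbf 1$. Thus $\tau(\mathbf 1)=(1+o(1))\sqrt d/(q\kappa)$. We claim that
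$$\max_{j<k}|T_{jk}|\big/\sqrt{8\log d}\to1\quad\text{in probability}. \tag{8}$$

The summands are centered and uniformly subgaussian, with variance 2. For such sums, the central limit theorem of [17, Proposition 2.1] compares the probability of any rectangle with its probability under the Gaussian law having the same covariance. The error is $O((\log^7(dN)/N)^{1/6})=o(1)$. It is therefore enough to prove (8) for that Gaussian law.

The kernel $(x+x')\operatorname{sign}(x-x')$ is antisymmetric. Its Hoeffding decomposition shows that the Gaussian array can be written as
$$\sigma(G_j-G_k)+\sqrt{2-2\sigma^2}\,G_{jk},\qquad j<k,$$
with $\sigma\in[0,1]$ depending only on $p$ and with independent standard Gaussians. A union bound gives the upper estimate in (8).

For the lower estimate, fix $\lambda\in(0,1)$. With probability tending to one, $d^{1-\lambda^2\sigma^2-o(1)}$ indices $j\le K/2$ satisfy $G_j\ge\lambda\sigma\sqrt{2\log d}$. The same count holds for the indices $k>K/2$ with $G_k\le-\lambda\sigma\sqrt{2\log d}$. Among these pairs, the largest $G_{jk}$ is at least $(2\sqrt{1-\sigma^2}-o(1))\sqrt{\log d}$. The array thus has an entry at least
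$$(\lambda\sigma^2+1-\sigma^2-o(1))\sqrt{8\log d}.$$
Letting $\lambda\uparrow1$ proves (8).

Since $q=(1-p)^2$, it follows that, in probability,
$$\max_J\tau(\hat c)^2=(1+o(1))\frac{2d\log d}{q^2\kappa^2N}=(1+o(1))\frac{\Gamma d\log d}{N}.$$
Below the threshold, part 3 of Theorem 1 applies to some $J$. Above it, every $\tau(\hat c)$ is at most a constant smaller than 1. Every $\delta(\hat c)$ is then bounded below by Lemma 2, while $d/N\to0$, so part 1 of Theorem 1 applies to all $J$. A union bound over the $O(d^2)$ pairs completes the proof. ∎

The order $d\log d$ conjectured in [1] for bases is thus exact for the simplex, and no dictionary of $d+1$ atoms in general position achieves a smaller order.

### 4.2. Two or more additional atoms

**Theorem 4.** *Fix $p$ and $r\ge2$. There is $A=A(p,r)$ such that $P(\Phi,N)\le Ae^{-d/A}$ for every dictionary of $d+r$ atoms in general position and every $N$.*

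*Proof.* Assume $N\ge d-1$. For each set $J$ of $r+1$ indices, let $w_J$ be a corresponding ideal normal vector. By general position, $a=\Phi_J^Tw_J$ has no zero entry. For $j\in J$,
$$|\mathbb E\hat m_j|=\frac{\kappa}{\sqrt p}\,\mathbb E\frac{\xi_j|a_j|}{(\sum_{l\in J}\xi_la_l^2)^{1/2}}\ge\kappa\sqrt p\,(1-p)^r=:2\alpha,$$
with $0/0=0$. The inequality keeps only the event that $j$ is the sole active index in $J$. A union bound over the polynomially many sets $J$ shows that, w.o.p., all these $|\hat m_j|$ are at least $\alpha$. Also, w.o.p., $\|X\|\le B\sqrt N$ for a constant $B$.

Suppose that on this event every $w_J$ is a local minimum. With $u$ from Lemma 1, the vectors $v^J=Xu/N\in\mathbb R^K$ satisfy
$$|v^J|\le B,\qquad|v^J_j|\ge\alpha\ \ (j\in J),\qquad\Phi v^J\in\mathbb Rw_J. \tag{9}$$
We show that no dictionary admits such a family once $K\ge K_0(r,\alpha,B)$. Smaller dimensions are absorbed in $A$.

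Assume instead that (9) holds along a sequence with $K\to\infty$. Put $R=B/\alpha$ and fix an integer $L>r+2R^6+1$. Let $\Pi$ be the orthogonal projector on $\ker\Phi$, which has trace $r$. For a uniformly random set $T$ of $L$ indices,
$$\mathbb E\Big[\sum_{k\in T}\Pi_{kk}+\sum_{J\subset T}\ \sum_{l\in T\setminus J}(v^J_l)^2\Big]\le\frac LK\Big(r+\binom L{r+1}B^2\Big).$$
Choose $T$ for which the expression in brackets tends to zero.

The vectors $w_J$ with $J\subset T$ lie in $W=\{\phi_k:k\notin T\}^\perp$, which has dimension $L-r$. By (9),
$$v^J-\Pi v^J=\Phi^\dagger\Phi v^J\in\Phi^\dagger W,\qquad|(\Pi v^J)_k|\le B\sqrt{\Pi_{kk}}.$$
The restrictions of these $v^J$ to $T$ are therefore within $o(1)$ of a common subspace of $\mathbb R^T$ of dimension $L-r$. Their entries in $T\setminus J$ tend to zero.

Identify $T$ with $\{1,\dots,L\}$, and pass to a subsequence on which the subspace and the restricted vectors converge. A basis of the orthogonal complement of the limit subspace forms an $L\times r$ matrix of rank $r$. Its rows $\omega_1,\dots,\omega_L\in\mathbb R^r$ satisfy, for every set $J$ of $r+1$ indices, a relation
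$$\sum_{j\in J}t^J_j\,\omega_j=0,\qquad\alpha\le|t^J_j|\le B. \tag{10}$$

After relabeling and a linear change of coordinates, $\omega_1,\dots,\omega_r$ is the canonical basis. For $j>r$, relation (10) on $\{1,\dots,r,j\}$ shows that each coordinate of $\omega_j$ has modulus in $[1/R,R]$.

For distinct $j,k>r$, apply (10) to $J=(\{1,\dots,r\}\setminus\{2\})\cup\{j,k\}$. This is where $r\ge2$ is used. Eliminating $t^J_j$ between the first two coordinates gives
$$|\omega_{j1}\omega_{k2}-\omega_{j2}\omega_{k1}|=\frac{|t^J_1|}{|t^J_k|}\,|\omega_{j2}|\ge R^{-2}.$$
The $L-r$ slopes $\omega_{j2}/\omega_{j1}$ thus lie in $[-R^2,R^2]$ and are pairwise at least $R^{-4}$ apart. Hence $L-r\le2R^6+1$, contrary to the choice of $L$. ∎

The last step is an instance of a known principle: bounded ratios among the coefficients of minimal linear relations limit the size of a vector configuration (see [18]).

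Theorem 4 asserts that at least one ideal normal vector fails. It does not exclude recovering the dictionary from those that remain. When $r$ grows with $d$ there is a simpler obstruction. A local minimum requires at least $d-1$ samples on its hyperplane, so Markov's inequality gives $P(\Phi,N)\le N(1-p)^{r+1}/(d-1)$.

## 5. CONCLUSION

For Bernoulli–Gaussian data with fixed $p$, and dictionaries in general position with fixed $K-d$, the characterization of [1] reduces at ideal normal vectors to a comparison of $\tau$ with 1 and of $\delta$ with $d/N$. Bases with $\tau_*$ bounded below 1 have a sharp linear threshold. One additional atom forces a logarithmic factor. With two or more, in high dimension, no sample size makes all ideal normal vectors local minima.

The critical windows remain open, as do the regimes where $p\to0$ or $K-d$ grows. The results concern local optimality and give no guarantee that a descent algorithm reaches these minima.

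## REFERENCES

[1] F. Jaillet, R. Gribonval, M. D. Plumbley and H. Zayyani, "An L1 criterion for dictionary learning by subspace identification," *Proc. ICASSP*, 2010.

[2] R. Gribonval and K. Schnass, "Dictionary identification: sparse matrix-factorization via ℓ1-minimization," *IEEE Trans. Inf. Theory*, 2010.

[3] S. Wu and B. Yu, "Local identifiability of ℓ1-minimization dictionary learning: a sufficient and almost necessary condition," *JMLR*, 2018.

[4] Y. Wang, S. Wu and B. Yu, "Unique sharp local minimum in ℓ1-minimization complete dictionary learning," *JMLR*, 2020.

[5] Q. Geng, H. Wang and J. Wright, "On the local correctness of ℓ1 minimization for dictionary learning," arXiv:1101.5672.

[6] Y. Bai, Q. Jiang and J. Sun, "Subgradient descent learns orthogonal dictionaries," arXiv:1810.10702.

[7] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[8] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

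[9] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," *Proc. COLT*, 2015.

[10] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv preprint, 2005.

[11] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probab. Theory Related Fields*, 2015.

[12] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[13] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[14] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, 2018.

[15] A. Montanari and B. Saeed, "Universality of empirical risk minimization," arXiv:2202.08832.

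[16] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146.

[17] V. Chernozhukov, D. Chetverikov and K. Kato, "Central limit theorems and bootstrap in high dimensions," *Ann. Probab.*, 2017.

[18] F. Ekbatani, B. Natura and L. A. Végh, "Circuit imbalance measures and linear programming," *Surveys in Combinatorics*, 2022.
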